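\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assump}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Sample Complexity of Transfer Learning: A Counting Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transfer learning adapts a pretrained model to a new task by transforming its input and its output. Cao, Guo, Tang and Wang take the two transformations to be optimal transport maps. For $\CC^\alpha$ input densities in dimension $d\ge3$, they derive the error bound $O(m^{-(\alpha+1)/(2\alpha+d)})$ from the minimax theory of transport map estimation. We prove their bound, in all dimensions, by one union bound and one integral: the smoothest pair of transfer maps that fits the $m$ samples attains it. No density is estimated and no stability inequality is used, and the same argument gives a faster rate whenever $d\ge2$. A second short proof covers the case where inputs and outputs are sampled separately. The original proof implicitly requires regular input distributions and exact outputs. We state these conditions, show that neither can be dropped, and determine when the rate survives noise.
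\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{ransfer} learning builds a predictor for a target task out of a model $f_S^*$ trained on a source task. In the framework of \cite{Cao23}, an input map carries target inputs to source inputs, the pretrained model is applied, and an output map converts the result into a target prediction. Only the two maps have to be learned, and the question is how many samples this takes.

\paragraph{Transfer learning and sample complexity}
The authors of \cite{CGTW26} assume that both maps are optimal transport maps and that the input densities are of class $\CC^\alpha$. Their main theorem bounds the expected $L^2$ error from $m$ samples by $C(\kappa_m+m^{-1/2})$, where
\begin{equation}\label{eq:kappa}
\kappa_m:=\begin{cases}
m^{-1/2}, & d=1,\\
\sqrt{\log m/m}, & d=2,\\
m^{-\frac{\alpha+1}{2\alpha+d}}, & d\ge3.
\end{cases}
\end{equation}
Their proof applies \cite[Theorem 18]{MB24} to each map. It then controls the composition by a change of variables, for which a lower bound on a partial derivative of the estimated model is asserted without proof. The author of \cite{Kim26} studies a related noiseless model with unpaired data, and obtains rates governed by the Wasserstein convergence of empirical measures.

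\paragraph{Statistical optimal transport}
Most of the work behind \eqref{eq:kappa} lies in the cited theorem. The authors of \cite{HR21} identified the minimax rate for smooth transport maps up to logarithms. In \cite{MB24} it is attained on the flat torus by combining three ingredients: Caffarelli's regularity theory, stability inequalities for transport maps, and Wasserstein risk bounds for density estimators in the line of \cite{NB22}. The shortest treatment we know is \cite{BM25}. It assumes that the true potential is smooth and strongly convex, sharpens the stability inequality, and again reduces the problem to density estimation in Wasserstein distance.

\paragraph{Our work}
We observe that the two maps need not be estimated at all. Only their composition matters, and it lies in a class with small covering numbers. A member of this class that fits the data can be far from the truth only on a set that the sample has missed, and a union bound shows that this set is small. This is the Occam argument of \cite{BEHW87}. Its real-valued form goes back to \cite{ABIS96,AB00}, and \cite[Section 5.2]{KU26} surveys related bounds on sampling errors by entropy numbers. Our contribution is to use it in this model at every error level simultaneously. The three cases of \eqref{eq:kappa} then come from a single integral.

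Of the three ingredients above we keep only Caffarelli's theorem, and we apply it only to the true map. The one other result quoted in the main proof is the covering number of a H\"older ball. Neither result involves sampling. The change of variables disappears as well.

The statement in \cite{CGTW26} has to be made precise in two respects.
\begin{itemize}
\item \emph{Regularity.} It omits the conditions on the domain and the lower bound on the densities that \cite[Theorem 18]{MB24} requires. Without some such condition it is false (Proposition~\ref{prop:counter}). We allow both the setting of that theorem and its usual Euclidean counterpart.
\item \emph{Samples.} Its proof needs samples of the exact output $f_T^*(X_T)$, whose law is the target of the output map. Theorem~\ref{thm:main} uses these outputs together with their inputs. Theorem~\ref{thm:second} gives the same bound when the pairing is unknown, and hence from no more data than the original proof uses. It also gives the bound for noisy outputs when $d\ge\alpha+3$, which is exactly the range where this is possible in the minimax sense.
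\end{itemize}

\paragraph{Organization of the paper}
Section~\ref{sc2} contains the setting and the counting lemma, and Section~\ref{sc3} proves the main theorem. These two sections are independent of the rest. Section~\ref{sc4} treats unpaired and noisy samples, and Section~\ref{sc5} gives the counterexample.

\paragraph{Notations}
\begin{itemize}
\item $P_X$ is the law of $X$, $f_\#\mu$ is the image of $\mu$ under $f$, and $W_2$ is the quadratic Wasserstein distance. Densities are identified with their measures.
\item For $s>0$ and $k=\lceil s\rceil-1$, the norm $|f|_{\CC^s}$ is the largest sup norm of a derivative of order at most $k$, plus the largest $(s-k)$-H\"older constant of a derivative of order $k$. Thus $\CC^1$ means bounded and Lipschitz.
\item We take $m\ge2$. The constants $c,C>0$ may change from line to line, and depend neither on $m$ nor on the sample.
\end{itemize}

\section{Problem Setting and Preliminary Analysis}\label{sc2}

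The target and source inputs $X_T,X_S$ take values in a compact $d$-dimensional set $\X$ and have densities $p,q$. The pretrained model $f_S^*:\X\to\R$ is known, and the goal is to estimate $f_T^*(x)=\E(Y_T\,|\,X_T=x)$. We write $\bar Y_T=f_T^*(X_T)$, $\bar Y_S=f_S^*(X_S)$ and $I=f_S^*(\X)$.

\subsection{Nonparametric Estimation by Interpolation}

For a class $\F$ of functions, let $N(\F,t)$ be the least number of closed sup-norm balls of radius $t$, with centers in $\F$, that cover $\F$. We use the classical count of Kolmogorov and Tikhomirov.

\begin{theorem}[{\cite{KT59}; see \cite[Theorem 2.7.1]{VW96}}]\label{thm:KT}
Let $U\subset\R^k$ be bounded and convex with nonempty interior, and let $\F$ be a bounded subset of $\CC^s(U;\R^l)$. Then $\log N(\F,t)\le Ct^{-k/s}$ for all $t>0$.
\end{theorem}

The next lemma is the only probabilistic step in the main proof.

\begin{lemma}\label{lem:occam}
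Let $X^1,\dots,X^m$ be i.i.d.\ with law $P$, and let $f\in\F$. If an estimate $\hat f\in\F$ agrees with $f$ at every $X^i$, then for all $t>0$,
\[
\E\,P\big(|\hat f-f|>2t\big)\le\frac{1+\log N(\F,t)}{m}.
\]
\end{lemma}

\begin{proof}
Let $h_1,\dots,h_N$ be the centers of a minimal cover, and put $A_j=\{|h_j-f|>t\}$. These sets do not depend on the sample. Choose $j$ with $|\hat f-h_j|_\infty\le t$. Then $A_j$ contains $\{|\hat f-f|>2t\}$, and it contains no sample point. The sample misses a fixed set of measure greater than $z$ with probability at most $e^{-mz}$. Hence $P(|\hat f-f|>2t)$ exceeds $z$ with probability at most $\min(1,Ne^{-mz})$. Now integrate over $z>0$.
\end{proof}

\subsection{Transfer Maps and Their Regularity}

The following assumption collects those of \cite{CGTW26}, where $\T^*$ and $g^*$ are denoted by $\T^{\X*}_{T\to S}$ and $\T^{\mathcal Y*}_{S\to T}$.

\begin{assump}\label{as:model}
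We have $f_T^*=g^*\circ f_S^*\circ\T^*$, where:
\begin{enumerate}
\item $\T^*$ is the optimal transport map from $P_{X_T}$ to $P_{X_S}$ for the quadratic cost, and $g^*$ is the one from $P_{\bar Y_S}$ to $P_{\bar Y_T}$;
\item $g^*$ is Lipschitz, and $c\le|\nabla f_S^*|\le C$.
\end{enumerate}
\end{assump}

Next we state the regularity condition discussed in the introduction.

\begin{assump}\label{as:reg}
The densities $p,q$ are bounded away from zero on $\X$. The set $\X$ is either the flat torus, as in \cite[Theorem 18]{MB24}, or a uniformly convex body in $\R^d$ with smooth boundary.
\end{assump}

On the torus we regard $f_S^*$ as a periodic function, and input maps as maps from $[0,1]^d$ to $\R^d$. In both cases $f_S^*$ is Lipschitz and $I$ is a compact interval.

\begin{theorem}[{\cite{Ca96,Urbas97,CE99}; see \cite[Theorem 12.50]{Villani09} and \cite[Section 2]{MB24}}]\label{thm:reg}
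Let Assumption~\ref{as:reg} hold, and let $p,q\in\CC^\alpha$ with $\alpha>0$ not an integer. Then $\T^*=\nabla\varphi$ for a convex function $\varphi$ of class $\CC^{\alpha+2}$ up to the boundary.
\end{theorem}

Lowering $\alpha$ slightly if it is an integer, we see that $\T^*\in\CC^s$ for every $s<\alpha+1$.

\section{Sample Complexity of Transfer Learning}\label{sc3}

We now prove the main theorem of \cite{CGTW26}. Its term $m^{-1/2}$ is absorbed by $\kappa_m$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:model} and~\ref{as:reg}, let $p,q\in\CC^\alpha$ with $\alpha>0$. From $m$ i.i.d.\ copies of $(X_T,\bar Y_T)$ one can construct transfer maps $(\hat g_m,\hat\T_m)$ such that
\begin{equation}\label{eq:main}
\E|\hat g_m\circ f_S^*\circ\hat\T_m-f_T^*|_{L^2}\le C\kappa_m.
\end{equation}
The norm may be taken with respect to $P_{X_T}$ or to Lebesgue measure on $\X$.
\end{theorem}

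\begin{proof}
The two norms are equivalent, so we work with $P=P_{X_T}$. Put
\[
s=1\quad\text{if }d\le2,\qquad s=\frac{d(\alpha+1)}{2\alpha+d}\quad\text{if }d\ge3.
\]
Then $s<\alpha+1$, so $\T^*\in\CC^s$.

\smallskip
\noindent\fbox{The estimator}
For an integer $r\ge1$, let $\F_r$ consist of the functions $g\circ f_S^*\circ\T$, where $g:I\to\R$ and $\T:\X\to\X$ satisfy $|g|_{\CC^1}\le r$ and $|\T|_{\CC^s}\le r$. Take the least $r$ for which some member of $\F_r$ fits all $m$ samples, and let $\hat f_m=\hat g_m\circ f_S^*\circ\hat\T_m$ be such a member. (The admissible pairs form a compact set in the sup norm and the constraints are continuous, so the choice can be made measurably.) Fix $R$ with $f_T^*\in\F_R$. Since $f_T^*$ fits the samples, $\hat f_m\in\F_R$ as well.

\smallskip
\noindent\fbox{The count}
For two pairs admissible in $\F_R$,
\[
|g\circ f_S^*\circ\T-\tilde g\circ f_S^*\circ\tilde\T|_\infty\le|g-\tilde g|_\infty+R\operatorname{Lip}(f_S^*)\,|\T-\tilde\T|_\infty.
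\]
Covering the two factors separately by Theorem~\ref{thm:KT} gives
\begin{equation}\label{eq:count}
\log N(\F_R,t)\le C\big(t^{-1}+t^{-d/s}\big).
\end{equation}

\smallskip
\noindent\fbox{The integral}
Note that $|\hat f_m-f_T^*|\le2R$, and put $\delta=m^{-s/d}$. Using Lemma~\ref{lem:occam} and \eqref{eq:count} for $t\ge\delta$, and the trivial bound $1$ for $t<\delta$, we get
\[
\E|\hat f_m-f_T^*|_{L^2(P)}^2
=8\int_0^R t\;\E\,P\big(|\hat f_m-f_T^*|>2t\big)\,dt
\le4\delta^2+\frac Cm\Big(1+\int_\delta^R t^{1-d/s}\,dt\Big).
\]
If $d=1$, then $\delta=1/m$ and the last integral is at most $R$. If $d=2$, then $\delta^2=1/m$ and the integral is $\log(R\sqrt m)$. If $d\ge3$, then $\delta=\kappa_m$ and $d/s>2$, so the integral is at most $C\delta^{2-d/s}=Cm\kappa_m^2$. In each case the right side is at most $C\kappa_m^2$, and Jensen's inequality gives \eqref{eq:main}.
\end{proof}

\noindent{\bf Remark on Theorem~\ref{thm:main}.}
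The proof gives more than was stated.
\begin{itemize}
\item In $L^2(P_{X_T})$, on any convex body, it needs only that $g^*$ and $f_S^*$ are Lipschitz and that $\T^*\in\CC^s$. It uses no source samples and no lower bound on $|\nabla f_S^*|$, and the estimator does not need to know $R$.
\item Every $s$ with $\T^*\in\CC^s$ gives the rate $m^{-\min(1/2,\,s/d)}$, with an extra factor $\sqrt{\log m}$ if $d=2s$. For $s$ close to $\alpha+1$, this is $o(\kappa_m)$ whenever $d\ge2$. If $d>2\alpha+2$ and $\alpha$ is not an integer, we obtain $m^{-(\alpha+1)/d}$. That rate appears in \cite{CGTW26} as a large-$d$ approximation of $\kappa_m$.
\end{itemize}

\section{Unpaired and Noisy Samples}\label{sc4}

When the outputs are unpaired or noisy, there is nothing to interpolate. Here we give a direct proof for these cases, again without quoting any result on statistical optimal transport. As in \cite{CGTW26}, we take $\X\subset\R^d$. Fix a known $M$ such that $p$ and $q$ belong to the set $\D$ of probability densities on $\X$ with values in $[1/M,M]$.

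\begin{theorem}\label{thm:second}
Let the assumptions of Theorem~\ref{thm:main} hold with $\X\subset\R^d$.
\begin{enumerate}
\item The bound \eqref{eq:main} can be attained from three i.i.d.\ samples of size $m$, drawn from $P_{X_T}$, $P_{X_S}$ and $P_{\bar Y_T}$, whatever the dependence between the three samples.
\item If $\operatorname{Var}(Y_T\,|\,X_T)$ is bounded, the error bound $C(\kappa_m+m^{-1/3})$ can be attained from $m$ i.i.d.\ copies of $(X_S,X_T,Y_T)$. For $d\ge\alpha+3$, this is \eqref{eq:main}.
\end{enumerate}
\end{theorem}

Place $\X$ inside an open cube. We use the following textbook facts.
\begin{itemize}
\item \emph{Extension and approximation.} Functions in $H^1(\X)$ or $\CC^\alpha(\X)$ have periodic extensions to the cube with comparable norms. A periodic $\CC^\alpha$ function is uniformly within $CK^{-\alpha}$ of a trigonometric polynomial of degree $K$ (Jackson).
\item \emph{Poincar\'e.} If $\bar u$ is the mean of $u$ on $\X$, then $|u-\bar u|_{L^r}\le C|\nabla u|_{L^r}$ for $r=1,2$.
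\item \emph{Brenier} \cite[Chapter 2]{Villani03}. Let $\pi$ be the optimal coupling of two densities on $\X$. There are Lipschitz convex functions $\varphi,\psi$ with $G(x,y):=\varphi(x)+\psi(y)-x\cdot y\ge0$ on $\X^2$, such that $G=0$, $y=\nabla\varphi(x)$ and $x=\nabla\psi(y)$ hold $\pi$-a.s. On the line, two nondecreasing functions of one random variable are optimally coupled.
\item \emph{Efron--Stein.} If a vector $V$ is a symmetric function of $m$ i.i.d.\ variables, and $V'$ is obtained by resampling one of them, then $\E|V-\E V|^2\le\frac m2\E|V-V'|^2$.
\end{itemize}

\subsection{The Input Map}

Let $|h|_{-1}=\sup\{\int_\X hu:|u|_{H^1}\le1\}$. The use of a negative norm follows \cite{Peyre18,NB22}. The duality gap argument is a variant of those in \cite{Gigli11,HR21,DGS21,DM23,MB24,BM25}. We stay in the negative norm throughout, which shortens both steps.

\begin{lemma}\label{lem:density}
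From $m$ samples of $p\in\D\cap\CC^\alpha$ one can construct $\hat p\in\D$ with $\E|\hat p-p|_{-1}\le C\kappa_m$.
\end{lemma}

\begin{proof}
Order the real trigonometric basis of the cube by frequency, and apply Gram--Schmidt in $L^2(\X)$. This gives an orthonormal basis $(e_k)_{k\ge1}$, and we write $h_k=\int_\X he_k$. Let $u\in H^1(\X)$, and let $U_k$ be the Fourier coefficients of its extension. Orthogonal projection is the best approximation, so $\sum_{k>n}u_k^2\le\sum_{k>n}U_k^2$ for all $n\ge0$. Multiplying by $(n+1)^{2/d}-n^{2/d}$ and summing gives $\sum k^{2/d}u_k^2\le\sum k^{2/d}U_k^2\le C|u|_{H^1}^2$. Therefore
\begin{equation}\label{eq:neg}
|h|_{-1}^2\le C\sum_kk^{-2/d}h_k^2.
\end{equation}
In the same way, Jackson's theorem gives $\sum_{k>n}p_k^2\le Cn^{-2\alpha/d}$.

Let $\tilde p=\sum_{k\le n}\big(\frac1m\sum_ie_k(X^i)\big)e_k$ with $n=\lceil m^{d/(2\alpha+d)}\rceil$. Each coefficient is unbiased and has variance at most $M/m$. Hence
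\[
\E|\tilde p-p|_{-1}^2\le\frac Cm\sum_{k\le n}k^{-2/d}+Cn^{-2(\alpha+1)/d}\le C\kappa_m^2.
\]
The convex set $\D$ is weakly compact in $L^2$, so by \eqref{eq:neg} it is compact in the Hilbert norm $|\cdot|_{-1}$. Its nearest point $\hat p$ to $\tilde p$ satisfies $|\hat p-p|_{-1}\le2|\tilde p-p|_{-1}$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $p,q,\hat p,\hat q\in\D$. Suppose that the optimal map $\T=\nabla\varphi$ from $p$ to $q$ is Lipschitz and that $\varphi$ is strongly convex. Then the optimal map $\hat\T$ from $\hat p$ to $\hat q$ satisfies
\[
|\hat\T-\T|_{L^2}\le C\big(|\hat p-p|_{-1}+|\hat q-q|_{-1}\big),
\]
with $C$ independent of $\hat p,\hat q$. In particular, $W_2(q,\hat q)\le C|\hat q-q|_{-1}$.
\end{lemma}

\begin{proof}
Take $(\pi,\varphi,\psi,G)$ and $(\hat\pi,\hat\varphi,\hat\psi,\hat G)$ from Brenier's theorem, and put $u=\varphi-\hat\varphi$ and $v=\psi-\hat\psi$. The map $\T$ is injective, and it is onto $\X$ because it is continuous and $q>0$. With $z=\T^{-1}y$,
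\[
G(x,y)=\varphi(x)-\varphi(z)-\nabla\varphi(z)\cdot(x-z)\ge c\big(|\T x-y|^2+|z-x|^2\big).
\]
Under $\hat\pi$ we have $\T x-y=\nabla u(x)$ and $z-x=\nabla v(y)$ almost surely. Since $\int G\,d\pi=\int\hat G\,d\hat\pi=0\le\int\hat G\,d\pi$, it follows that
\[
c\big(|\nabla u|_{L^2}^2+|\nabla v|_{L^2}^2\big)\le\int(G-\hat G)\,d(\hat\pi-\pi)=\int u(\hat p-p)+\int v(\hat q-q).
\]
Subtracting the means of $u$ and $v$ does not change the right side. By Poincar\'e's inequality, it is at most $C(|\nabla u|_{L^2}|\hat p-p|_{-1}+|\nabla v|_{L^2}|\hat q-q|_{-1})$. This proves the first claim. For the second, take $p=\hat p=q$.
\end{proof}

\subsection{The Output Map}

The next lemma is a case of the one-dimensional theory in \cite{BL19}. We prove it by applying the Efron--Stein inequality to order statistics, as in \cite{BT12}.

\begin{lemma}\label{lem:line}
Let $p\in\D$, let $f:\X\to\R$ be Lipschitz, and let $\nu_m$ be the empirical measure of $m$ samples from $\nu=f_\#p$. Then $\E W_2^2(\nu_m,\nu)\le C/m$.
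\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $\nu$, and put $a=F(1-F)$. Fix $s<t$ in the bounded interval $J=f(\X)$, and put $\Delta=F(t)-F(s)$ and $w=\min(\max(f,s),t)$. For independent $X,X'\sim p$, the $L^1$ Poincar\'e inequality gives
\[
(t-s)F(s)(1-F(t))\le\E|w(X)-w(X')|\le C|\nabla w|_{L^1}\le C\Delta.
\]
As $a(s)\le F(s)(1-F(t))+\Delta$, we conclude that $\Delta\ge c(t-s)a(s)$.

Let $V$ be the sorted sample, and let $\nu_m'$ be an independent copy of $\nu_m$. By convexity of $W_2^2$ and Efron--Stein,
\[
\E W_2^2(\nu_m,\nu)\le\E W_2^2(\nu_m,\nu_m')=\tfrac2m\E|V-\E V|^2\le\E|V-V'|^2.
\]
The $m-1$ unchanged points cut the interval between the old and the resampled point into pieces, and $|V-V'|^2$ is the sum of their squared lengths. This is twice the area of the set of pairs $s<t$ lying in a common piece. Thus
\[
\E|V-V'|^2=4\iint_{s<t}F(s)(1-F(t))(1-\Delta)^{m-1}\,dt\,ds
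\le4\int_J\int_s^\infty a(s)e^{-c(m-1)(t-s)a(s)}\,dt\,ds\le\frac Cm.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
By Theorem~\ref{thm:reg}, $\nabla^2\varphi$ is continuous on $\X$, and its determinant is $p/(q\circ\T^*)\ge M^{-2}$. So Lemma~\ref{lem:stab} applies to $\T^*$. Take $\hat p,\hat q$ from Lemma~\ref{lem:density}, and let $\hat\T_m$ be the optimal map from $\hat p$ to $\hat q$. Put $Z=f_S^*\circ\hat\T_m$. Since $h:=g^*\circ f_S^*$ is Lipschitz,
\begin{equation}\label{eq:input}
\E|g^*\circ Z-f_T^*|_{L^2}\le C\,\E|\hat\T_m-\T^*|_{L^2}\le C\kappa_m.
\end{equation}

\noindent\fbox{Part 1}
Let $\nu=P_{\bar Y_T}=h_\#q$. The gradient of a Lipschitz function vanishes almost everywhere on each level set, so $Z_\#\hat p=(f_S^*)_\#\hat q$ has no atoms. Let $\hat g_m$ be the nondecreasing map that sends it to $\nu_m$. The optimal map $g^*$ is also nondecreasing on $I$. Hence
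\[
|\hat g_m\circ Z-g^*\circ Z|_{L^2(\hat p)}=W_2(\nu_m,h_\#\hat q)\le W_2(\nu_m,\nu)+\operatorname{Lip}(h)\,W_2(q,\hat q).
\]
By the three lemmas, the right side has expectation at most $C\kappa_m$. Now use $\hat p\ge1/M$ and add \eqref{eq:input}.

\smallskip
\noindent\fbox{Part 2}
We may assume $m\ge4$. Build $Z$ from half of the data, and condition on that half. Divide $I$ into $k=\lceil m^{1/3}\rceil$ equal intervals $I_j$, and put $A_j=Z^{-1}(I_j)$. Of the remaining $n\asymp m$ samples, let $n_j$ have $X_T^i\in A_j$. On $I_j$, let $\hat g_m$ be the average of their outputs, or zero if $n_j=0$.

Let $\Pi$ be the orthogonal projection in $L^2(P)$, $P=P_{X_T}$, onto the functions that are constant on each $A_j$. Since $g^*\circ Z$ varies by at most $C/k$ on each $A_j$,
\[
|\Pi f_T^*-f_T^*|_{L^2(P)}\le|g^*\circ Z-f_T^*|_{L^2(P)}+C/k.
\]
Given $X_T\in A_j$, the mean and variance of $Y_T$ are bounded. Also $\E\frac1{1+n_j}\le\frac1{(n+1)P(A_j)}$, because $n_j$ is binomial. Therefore
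\[
\E|\hat g_m\circ Z-\Pi f_T^*|_{L^2(P)}^2\le C\sum_jP(A_j)\,\E\frac1{1+n_j}\le\frac{Ck}m.
\]
These two bounds and \eqref{eq:input} give the error $C(\kappa_m+m^{-1/3})$. Finally, $m^{-1/3}=O(\kappa_m)$ exactly when $d\ge\alpha+3$.
\end{proof}

\noindent{\bf Remark on Theorem~\ref{thm:second}.}
The term $m^{-1/3}$ cannot be removed. Take $p=q$ uniform, $f_S^*(x)=x_1$ and independent Gaussian noise. Every nondecreasing Lipschitz $g^*$ is then admissible, and any $1$-Lipschitz function becomes nondecreasing when the identity is added to it. So the problem contains univariate Lipschitz regression, whose minimax rate is $m^{-1/3}$ \cite{Stone82}.

\section{The Need for a Regularity Condition}\label{sc5}

We close by showing that Assumption~\ref{as:reg} cannot simply be deleted, even if $C$ may depend on the problem. We do not claim that it is the weakest sufficient condition. The proof uses the standard device of independent random signs.

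\begin{proposition}\label{prop:counter}
Let $d\ge2$ and $\alpha>0$. There is a ball $\X$ with the following property. For any estimates $\hat f_m$ based on any of the data sets above, some problem on $\X$ satisfies Assumption~\ref{as:model} with $p,q\in\CC^\alpha$, and yet $\sup_m\kappa_m^{-1}\E|\hat f_m-f_T^*|_{L^2}=\infty$ in both norms.
\end{proposition}

\begin{proof}
Choose $a>\alpha$ and $\theta>1/(d-1)$ so close to these lower limits that $\beta=\theta(2a+d+1)$ satisfies
\begin{equation}\label{eq:beta}
1-\frac1\beta<\frac{2\alpha+2}{2\alpha+d}.
\end{equation}
This is possible because the left side tends to $(2\alpha+2)/(2\alpha+d+1)$. Put $r_j=j^{-\theta}$. Since $\sum r_j^{d-1}<\infty$, we can greedily place disjoint balls $B(z_j,2r_j)$ in a bounded part of $\R^{d-1}$. Fix a smooth $b$ supported in $B(0,2)$ and equal to $1$ on $B(0,1)$, and fix $\varepsilon>0$ with $\varepsilon\|\nabla^2b\|\le1$. For signs $\sigma_j=\pm1$ and $x=(x_1,x')$, define
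\[
\varphi_\sigma(x)=\frac{|x|^2}2+\Big|x_1+\varepsilon\sum_j\sigma_jr_j^2\,b\Big(\frac{x'-z_j}{r_j}\Big)\Big|.
\]
This is the maximum of two convex functions. On $A_j=\{|x_1|<\varepsilon r_j^2,\ |x'-z_j|<r_j\}$, its gradient is $(x_1+\sigma_j,x')$.

Take a nonzero smooth $\eta\ge0$ supported in $(-1,1)\times B(0,1)$, and let $p$ be proportional to
\[
\sum_jr_j^{2a}\,\eta\Big(\frac{x_1}{\varepsilon r_j^2},\frac{x'-z_j}{r_j}\Big).
\]
Then $q=(\nabla\varphi_\sigma)_\#p$ is obtained by translating each summand. The summands have disjoint supports and bounded $\CC^a$ norms, so $p,q\in\CC^a$. Let $\X$ be a ball containing all the supports. Assumption~\ref{as:model} holds with $\T^*=\nabla\varphi_\sigma$ on $\bigcup_jA_j$, $f_S^*(x)=x_1$ and $g^*$ the identity. We have $f_T^*=x_1+\sigma_j$ on $A_j$, and $P(A_j)\asymp j^{-\beta}$ for $P=P_{X_T}$.

Draw the signs independently and uniformly. Each data set can be generated from $3m$ independent points of law $P$, their images under $\T^*$, and independent noise. Let $n=\lceil m^{1/\beta}\rceil$ and $n<j\le2n$, so that $P(A_j)\asymp1/m$. With probability at least $c$, none of the points lies in $A_j$, and then the data do not depend on $\sigma_j$. In that case at least one of the two values of $\sigma_j$ gives $\int_{A_j}|\hat f_m-f_T^*|^2\,dP\ge P(A_j)$.

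So the number of $j\in(n,2n]$ satisfying this inequality has mean at least $cn$. As it is at most $n$, we obtain, with probability bounded away from zero,
\[
|\hat f_m-f_T^*|_{L^2(P)}\ge c\sqrt{n/m}=:K_m\kappa_m.
\]
Here $K_m\to\infty$ by \eqref{eq:beta}. Suppose that for every $\sigma$ the risk were at most $C_\sigma\kappa_m$ for all $m$. By Markov's inequality, the probability above would be at most $\E\min(1,C_\sigma/K_m)$, which tends to zero. This is a contradiction. Since $p$ is bounded, the claim for the Lebesgue norm follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Cao23} H. Cao, H. Gu, X. Guo, and M. Rosenbaum, ``Risk of transfer learning and its applications in finance,'' arXiv:2311.03283, 2023.

\bibitem{CGTW26} H. Cao, X. Guo, W. Tang, and G. Wang, ``Sample complexity of transfer learning: An optimal transport approach,'' arXiv:2605.20545, 2026.

\bibitem{MB24} T. Manole, S. Balakrishnan, J. Niles-Weed, and L. Wasserman, ``Plugin estimation of smooth optimal transport maps,'' \emph{Ann. Statist.}, vol. 52, pp. 966--998, 2024.

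\bibitem{Kim26} J. Kim, ``The stability of Wasserstein shadow projection and its application to transfer learning,'' arXiv:2604.17711, 2026.

\bibitem{HR21} J.-C. H\"utter and P. Rigollet, ``Minimax estimation of smooth optimal transport maps,'' \emph{Ann. Statist.}, vol. 49, pp. 1166--1194, 2021.

\bibitem{NB22} J. Niles-Weed and Q. Berthet, ``Minimax estimation of smooth densities in Wasserstein distance,'' \emph{Ann. Statist.}, vol. 50, pp. 1519--1540, 2022.

\bibitem{BM25} S. Balakrishnan and T. Manole, ``Stability bounds for smooth optimal transport maps and their statistical implications,'' arXiv:2502.12326, 2025.

\bibitem{BEHW87} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, ``Occam's razor,'' \emph{Inform. Process. Lett.}, vol. 24, pp. 377--380, 1987.

\bibitem{ABIS96} M. Anthony, P. Bartlett, Y. Ishai, and J. Shawe-Taylor, ``Valid generalisation from approximate interpolation,'' \emph{Combin. Probab. Comput.}, vol. 5, pp. 191--214, 1996.

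\bibitem{AB00} M. Anthony and P. L. Bartlett, ``Function learning from interpolation,'' \emph{Combin. Probab. Comput.}, vol. 9, pp. 213--225, 2000.

\bibitem{KU26} D. Krieg and M. Ullrich, ``Approximation of functions: Optimal sampling and complexity,'' arXiv:2602.02066, 2026.

\bibitem{KT59} A. N. Kolmogorov and V. M. Tikhomirov, ``$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces,'' \emph{Uspekhi Mat. Nauk}, vol. 14, no. 2, pp. 3--86, 1959.

\bibitem{VW96} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{Ca96} L. A. Caffarelli, ``Boundary regularity of maps with convex potentials. II,'' \emph{Ann. of Math.}, vol. 144, pp. 453--496, 1996.

\bibitem{Urbas97} J. Urbas, ``On the second boundary value problem for equations of Monge--Amp\`ere type,'' \emph{J. Reine Angew. Math.}, vol. 487, pp. 115--124, 1997.

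\bibitem{CE99} D. Cordero-Erausquin, ``Sur le transport de mesures p\'eriodiques,'' \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, vol. 329, pp. 199--202, 1999.

\bibitem{Villani09} C. Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{Villani03} C. Villani, \emph{Topics in Optimal Transportation}. Amer. Math. Soc., 2003.

\bibitem{Peyre18} R. Peyre, ``Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 24, pp. 1489--1501, 2018.

\bibitem{Gigli11} N. Gigli, ``On H\"older continuity-in-time of the optimal transport map towards measures along a curve,'' \emph{Proc. Edinb. Math. Soc.}, vol. 54, pp. 401--409, 2011.

\bibitem{DGS21} N. Deb, P. Ghosal, and B. Sen, ``Rates of estimation of optimal transport maps using plug-in estimators via barycentric projections,'' in \emph{NeurIPS}, vol. 34, 2021.

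\bibitem{DM23} A. Delalande and Q. M\'erigot, ``Quantitative stability of optimal transport maps under variations of the target measure,'' \emph{Duke Math. J.}, vol. 172, 2023.

\bibitem{BL19} S. Bobkov and M. Ledoux, ``One-dimensional empirical measures, order statistics, and Kantorovich transport distances,'' \emph{Mem. Amer. Math. Soc.}, vol. 261, no. 1259, 2019.

\bibitem{BT12} S. Boucheron and M. Thomas, ``Concentration inequalities for order statistics,'' \emph{Electron. Commun. Probab.}, vol. 17, no. 51, pp. 1--12, 2012.

\bibitem{Stone82} C. J. Stone, ``Optimal global rates of convergence for nonparametric regression,'' \emph{Ann. Statist.}, vol. 10, pp. 1040--1053, 1982.

\end{thebibliography}

\end{document}
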